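# CARS: Near-Optimal $k$-Means Clustering with a Lipschitz Misclustering Rate

Claude

*Autonomous unpublished manuscript*

CARS (Clustering After Robustification and Sampling) is a randomized rule that divides $N$ curves, viewed as points of a Hilbert space, into at most $k$ clusters. Its expected $k$-means cost is within a factor $1+\epsilon$ of the minimum. When it is run with one random seed on both the true and the estimated curves, the expected fraction of curves that change cluster is at most $400\sqrt{k\log k}\,\epsilon^{-3/2}\rho$. Here $\rho$ is the root mean square estimation error divided by the square root of the minimal cost. The bound needs no assumption on the curves or the errors, and it involves neither $N$ nor the dimension. For small $\epsilon$ and $k\ge1/\epsilon$, no rule of the same quality improves it in the worst case by more than a factor $O(\sqrt{\log k})$. The rule is defined by a convex program of exponential size.

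Key words and phrases: Clustering, misclustering, $k$-means, Lipschitz algorithms, stability, expander codes.

## 1 Introduction

CARS is a rule for clustering curves that are known only through estimates. Serban and Wasserman (2005) asked how far the clustering of the estimates can be from the clustering of the true curves. Their bound for $k$-means is asymptotic and requires the conditions of Pollard (1982), which include a unique, nondegenerate optimum. Some condition is unavoidable for exact $k$-means, since near a tie an arbitrarily small error can change a fixed fraction of the labels.

Their misclustering rate is defined for any clustering map, so we may also choose the map. We ask whether a map can be nearly optimal for $k$-means and still have a misclustering rate proportional to the estimation error, for every set of curves.

Let $\Lambda(k,\epsilon)$ be the best constant of proportionality among rules that use at most $k$ clusters and have expected cost at most $1+\epsilon$ times the minimum. Misclustering is measured by the fraction of curves that change cluster; Section 3 gives the definition. It is not evident that $\Lambda$ is finite, because $N$ and the dimension are unrestricted. We prove that

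$$c\,\frac{\sqrt{k\min(k,1/\epsilon)}}{\epsilon}\;\le\;\Lambda(k,\epsilon)\;\le\;400\,\frac{\sqrt{k\log k}}{\epsilon^{3/2}}. \tag{1}$$

The upper bound holds for all $k\ge2$ and $0<\epsilon\le1$. The lower bound holds when $k$ and $1/\epsilon$ exceed an absolute constant. If also $k\ge1/\epsilon$, then (1) identifies $\Lambda$ as $\sqrt k\,\epsilon^{-3/2}$ up to a factor $O(\sqrt{\log k})$. The upper bound gives a finite-sample confidence interval for the misclustering rate that uses only a bound on the average estimation error.

Stability theorems for exact $k$-means rest on uniqueness or margin conditions (Pollard, 1982; Ben-David, von Luxburg and Pál, 2006; Le Gouic and Paris, 2018). Randomized clustering algorithms have been made stable under deletion of a random point (Yoshida and Ito, 2022), under resampling from one distribution (Esfandiari et al., 2023), and under changes of all pairwise distances by factors close to one (Ahmadian et al., 2024). None of these covers errors that are small only in mean square. Our definition follows the Lipschitz graph algorithms of Kumabe and Yoshida (2023) and is related to the random partitions of Lee and Naor (2005). Fleming and Yoshida (2024) prove sensitivity lower bounds for combinatorial problems. We know of no earlier finite bound on $\Lambda(k,\epsilon)$.

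The upper bound borrows several devices: centers formed from small samples (Inaba, Katoh and Imai, 1994), entropic randomization (McSherry and Talwar, 2007), penalties on conditional laws (Hoda et al., 2010), and correlated sampling (Kleinberg and Tardos, 2002). It also uses a robust cost, as Malik, Kargin and Hassibi (2026) do for another purpose. The key step is that robustness and entropic randomization together give a Lipschitz constant of the order of the *square root* of the entropy. Its proof is a monotonicity argument in the style of Rockafellar (1976).

The lower bound embeds an expander code (Sipser and Spielman, 1996) in the graph instances of Awasthi et al. (2015). This creates an overlap gap in the sense of Gamarnik (2021).

## 2 The Model

Let $\mathcal H$ be an infinite-dimensional separable Hilbert space with norm $|\cdot|$, such as $L_2[0,1]$. A set of curves is a vector $X=(x_1,\dots,x_N)\in\mathcal H^N$, with $N\ge2$. We write

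$$\langle X,Z\rangle=\frac1N\sum_{i=1}^N\langle x_i,z_i\rangle,\qquad \|X\|^2=\langle X,X\rangle .$$

An $N\times N$ matrix $A$ acts by $(AX)_i=\sum_jA_{ij}x_j$.

In a regression problem, $x_i$ may be the coefficient vector $\theta_i$ of the $i$th regression function. For clustering by correlation it is the shape $\theta_i/|\theta_i|$, with the constant term removed. The estimates $\widehat X$ may be biased, dependent and heteroscedastic.

## 3 Clustering Rules

A *rule* assigns a partition $T(X)$ of $\{1,\dots,N\}$ to every $N$ and every $X\in\mathcal H^N$. It may use a random seed, and the same seed is used whenever two inputs are compared. Except in Section 6, partitions have at most $k$ clusters, where $k\ge2$.

### 3.1 Cluster Quality

For a partition $\mathcal C$, let $\Pi_{\mathcal C}$ be the orthogonal projection that averages within clusters. Define

$$W(X,\mathcal C)=\|(I-\Pi_{\mathcal C})X\|^2,\qquad W^*(X)=\min_{|\mathcal C|\le k}W(X,\mathcal C).$$

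The square roots of both quantities are $1$-Lipschitz in $X$. A rule is *$\epsilon$-accurate* if $\mathbb E\,W(X,T(X))\le(1+\epsilon)W^*(X)$ for all $X$.

### 3.2 Estimation Error

Let $d(\mathcal C,\mathcal C')$ be the fraction of curves with different labels in the two partitions, minimized over all ways of giving distinct labels to the clusters of each. This is a metric.

The misclustering rate $\eta(\mathcal C,\mathcal C')$ of Serban and Wasserman is the fraction of pairs that are together in one partition and apart in the other. Each such pair contains a relabeled curve, so

$$\eta\le2d. \tag{2}$$

When $W^*(X)>0$, define the relative error

$$\rho(X,X')=\frac{\|X-X'\|}{\sqrt{W^*(X)}} .$$

Then $\Lambda(k,\epsilon)$ is the infimum of the numbers $\Lambda$ for which some $\epsilon$-accurate rule satisfies

$$\mathbb E\,d\big(T(X),T(X')\big)\le\Lambda\,\rho(X,X')\quad\text{for all }N,X,X'\text{ with }W^*(X)>0 .$$

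### 3.3 Exact $k$-means

Both the slack $\epsilon$ and the seed are necessary. Let $k=2$ and $\epsilon\le1/12$, and let $X$ be the corners of a rectangle with sides $1$ and $1+2\epsilon$. The optimal partition costs $1/4$, and every other partition costs at least $(1+4\epsilon)/4$. An $\epsilon$-accurate rule therefore returns the optimum with probability at least $3/4$.

Exchanging the side lengths gives $X'$ with $\rho(X,X')=2\sqrt2\,\epsilon$, and its optimum is at distance $1/2$ from that of $X$. Hence $\Lambda(2,\epsilon)\ge1/(12\epsilon)$. A deterministic rule with finite $\Lambda$ would be constant on the segment from $X$ to $X'$, so it could not be $\epsilon$-accurate.

## 4 CARS

The rule chooses a probability distribution over descriptions of clusterings, by minimizing a robust cost plus a convex penalty. It then samples labels from this distribution.

### 4.1 Robustifying the Cost

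Let $\mathcal P$ be a compact convex subset of a Euclidean space. Let $P\mapsto A_P$ be a linear map into the symmetric $N\times N$ matrices, with $0\preceq A_P\preceq2I$ for $P\in\mathcal P$. Put $Q_P(Z)=\langle Z,A_PZ\rangle$. For $0<\lambda\le1/4$, define the robust cost

$$F_X(P)=\max_{Z\in\mathcal H^N}\Big\{Q_P(Z)-\frac{\|Z-X\|^2}{\lambda}\Big\}=\big\langle X,A_P(I-\lambda A_P)^{-1}X\big\rangle . \tag{3}$$

The maximum is attained at $Z=(I-\lambda A_P)^{-1}X$, and $F_X$ is convex in $P$.

**Theorem 1** *Let $R:\mathcal P\to[0,\infty)$ be convex and continuous. Let $P$ minimize $F_X+R$ and let $P'$ minimize $F_{X'}+R$. Then, for every $P^\circ\in\mathcal P$,*

$$Q_P(X)\le\frac{Q_{P^\circ}(X)}{1-2\lambda}+R(P^\circ). \tag{4}$$

*Moreover,*

$$G:=R(P)+R(P')-2R\Big(\frac{P+P'}2\Big)\le\frac{\|X-X'\|^2}{2\lambda}. \tag{5}$$

**Proof.** By (3), $Q_{\widetilde P}(X)\le F_X(\widetilde P)\le Q_{\widetilde P}(X)/(1-2\lambda)$ for every $\widetilde P\in\mathcal P$. This gives (4).

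Let $Z$ and $Z'$ be the maximizers in (3) for $(X,P)$ and $(X',P')$. Since $A(I-\lambda A)^{-1}=\lambda^{-1}\{(I-\lambda A)^{-1}-I\}$, the derivative of $F_X$ at $P$ in the direction $\widetilde P-P$ is $Q_{\widetilde P}(Z)-Q_P(Z)$. Optimality of $P$ and convexity of $R$ then give

$$Q_P(Z)+R(P)\le Q_{\widetilde P}(Z)+R(\widetilde P).$$

Take $\widetilde P=(P+P')/2$ and add the corresponding inequality for $P'$. We obtain

$$2G\le\{Q_P(Z')-Q_P(Z)\}+\{Q_{P'}(Z)-Q_{P'}(Z')\}.$$

The function maximized in (3) is quadratic, and $1/\lambda-2\ge1/(2\lambda)$. Therefore

$$Q_P(Z')-Q_P(Z)\le\frac{\|Z'-X\|^2-\|Z-X\|^2}{\lambda}-\frac{\|Z-Z'\|^2}{2\lambda}.$$

The same holds with primed and unprimed letters exchanged. Adding the two inequalities,

$$2G\le\frac{2\langle Z-Z',X-X'\rangle-\|Z-Z'\|^2}{\lambda}\le\frac{\|X-X'\|^2}{\lambda}.\qquad\blacksquare$$

### 4.2 Describing a Clustering

Fix $0<\epsilon\le1$. Put $\lambda=\epsilon/8$, $b=\lceil4/\epsilon\rceil$ and $L=\lceil\log_2N\rceil$. We describe a center by a list of $b$ curves. Very small clusters need longer descriptions, so we sort clusters into levels $l=0,\dots,L$ by size. This keeps $N$ out of the final bound.

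Each level has $k$ *slots*. A slot is either closed, or open and equipped with a list $(i_1,\dots,i_b)\in\{1,\dots,N\}^b$. For $Z\in\mathcal H^N$, the center of an open slot is $(z_{i_1}+\dots+z_{i_b})/b$. The *action* $a_l$ records the states of all $k$ slots at level $l$.

An *outcome* consists of actions $a_0,\dots,a_L$ and an assignment of each curve to an open slot, subject to two conditions:

1. At most $k$ slots are open in total.
2. For each $l$, at most $2^{-l}N$ curves are assigned to levels $l$ and above.

For a distribution $P$ on outcomes, let

$$Q_P(Z)=\mathbb E_P\,\frac1N\sum_i\big|z_i-\text{center of the slot of }i\big|^2=\langle Z,A_PZ\rangle .$$

The matrix $A_P$ is positive semidefinite and linear in $P$. Call $P$ a *plan* if $A_P\preceq2I$. The set $\mathcal P$ of plans is compact and convex, and it does not depend on the data.

A *history* of level $l$ is a sequence $h=(a_0,\dots,a_l)$. The empty history has level $-1$. Under a plan, let $p(h)$ be the probability of $h$, and let $\pi_h$ be the conditional law of the next action. For $h$ of level $l\ge0$, define

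$$r_i(h)=P(h,\ \text{curve }i\text{ has level at most }l),\qquad q_{ij}(h)=P(h,\ \text{curve }i\text{ is in slot }j\text{ of level }l).$$

These are linear in $P$. Let $y_i(h)\in\mathbb R^k$ have entries $y_{ij}(h)=q_{ij}(h)/r_i(h)$, with $0/0=0$.

### 4.3 Smoothing

If $W^*(X)=0$, CARS returns an optimal partition. Otherwise it takes a uniform variable $U\in[0,1]$ from the seed and sets the scale

$$\kappa=\exp\big(\lfloor\log W^*(X)-U\rfloor+U\big)\in\big(W^*(X)/e,\;W^*(X)\big].$$

If $\rho=\rho(X,X')\le1/2$, then $W^*(X')>0$ and the scales of $X$ and $X'$ satisfy

$$\mathbb P(\kappa\ne\kappa')\le\Big|\log\frac{W^*(X')}{W^*(X)}\Big|\le-2\log(1-\rho)\le4\rho . \tag{6}$$

Let $\gamma$ be the law of an action whose slots are independent, each closed with probability $1/2$ and otherwise given a uniform list. Put

$$\tau_l=\frac{2^{-l}\epsilon\kappa}{64\,kb\log k},\qquad\tau_*=\frac{\epsilon\kappa}8,$$

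and define

$$R(P)=\sum_{l=0}^L\tau_l\sum_{h\text{ of level }l-1}p(h)\,\mathrm{KL}(\pi_h\,\|\,\gamma)+\frac{\tau_*}N\sum_i\sum_{h\text{ nonempty}}r_i(h)\,|y_i(h)|_2^2 . \tag{7}$$

This penalty is nonnegative, convex and continuous (see the Appendix). Its second term is at most $\tau_*$, because $r_i|y_i|_2^2\le\sum_jq_{ij}$ and $\sum_{h,j}q_{ij}(h)=1$.

CARS takes the plan $P$ that minimizes $F_X+R$. If there are several, it takes the one of least Euclidean norm.

### 4.4 Sampling the Clusters

All draws use the exponential clocks described in the Appendix. The seed contains independent families of clocks, one for each level and one for each pair of a curve and a level.

*Step 1.* Draw $a_0,\dots,a_L$ in increasing order from the laws $\pi_h$.

*Step 2.* For each curve $i$, visit the levels in *decreasing* order. At level $l$, with $h=(a_0,\dots,a_l)$, the curve stops in slot $j$ with probability $y_{ij}(h)$. Otherwise it passes to the level below.

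The clusters of $T(X)$ are the sets of curves that stop in the same slot. The decision of a curve at level $l$ ignores the later actions, yet it reproduces the marginals of the plan:

$$\mathbb P(h,\ \text{curve }i\text{ passes all levels above }l)=r_i(h)\quad\text{for }h\text{ of level }l. \tag{8}$$

For $l=L$, both sides equal $p(h)$. Suppose that (8) holds at level $l$. The probability of $h$ and of passing level $l$ as well is then $r_i(h)-\sum_jq_{ij}(h)$. This equals the plan's probability of $h$ and of curve $i$ having level below $l$. Summing over $a_l$ gives (8) at level $l-1$.

This argument has three consequences. Every curve stops almost surely, so there are at most $k$ clusters. Next, the probability of $h$ and of curve $i$ stopping in slot $j$ of level $l$ is $q_{ij}(h)$. The center of that slot is determined by $h$, and cluster means are optimal centers, so

$$\mathbb E\big[W(X,T(X))\mid U\big]\le Q_P(X). \tag{9}$$

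Finally, condition 2 gives

$$\mathbb E\big[\text{fraction of curves that stop at level }l\text{ or above}\mid U,a_0,\dots,a_l\big]\le2^{-l}. \tag{10}$$

### 4.5 Bounding the Misclustering Rate

**Theorem 2** *For all $k\ge2$ and $0<\epsilon\le1$, CARS is $\epsilon$-accurate. For all $N$ and all $X,X'\in\mathcal H^N$ with $W^*(X)>0$,*

$$\mathbb E\,d\big(T(X),T(X')\big)\le\overline\Lambda\,\rho(X,X'),\qquad\overline\Lambda=400\,\frac{\sqrt{k\log k}}{\epsilon^{3/2}} .$$

**Proof.** *Accuracy.* Let $\mathcal C^*$ be optimal for $X$. Give its $j$th cluster the smallest level $l\ge0$ for which the cluster has more than $2^{-l-1}N/k$ curves, and place it in slot $j$ of that level. Fill the list of that slot with $b$ independent uniform draws from the cluster. Close all other slots, and call the resulting law $P^\circ$.

A cluster of level at least $l\ge1$ has at most $2^{-l}N/k$ curves, so condition 2 holds. Also $A_{P^\circ}=(1+1/b)(I-\Pi_{\mathcal C^*})$, so $P^\circ$ is a plan.

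The divergence of its action at level $l$ from $\gamma$ is at most

$$k\{\log2+b\log(2^{l+1}k)\}\le kb(l+3)\log k .$$

Since $\sum_{l\ge0}2^{-l}(l+3)=8$, we get $R(P^\circ)\le\epsilon\kappa/4$. By (9) and (4),

$$\mathbb E\,W(X,T(X))\le\Big(\frac{1+\epsilon/4}{1-\epsilon/4}+\frac\epsilon4\Big)W^*(X)\le(1+\epsilon)W^*(X).$$

*Closeness of the plans.* Write $\delta=\|X-X'\|$ and $\rho=\rho(X,X')$. We may assume that $\rho\le1/2$. Condition on a value of $U$ for which $\kappa=\kappa'$, so that both runs use the same penalty. Primes refer to the run on $X'$.

Theorem 1 gives $G\le4\delta^2/\epsilon$. Apply (17) and (18) of the Appendix to each term of (7). This yields

$$\sum_l\tau_l\sum_{h\text{ of level }l-1}\min\{p(h),p'(h)\}\,|\pi_h-\pi_h'|_1^2\le\frac{16\,\delta^2}{\epsilon}, \tag{11}$$

$$\frac1N\sum_{i,h}\min\{r_i(h),r_i'(h)\}\,|y_i(h)-y_i'(h)|_2^2\le\frac{64\,\delta^2}{\epsilon^2\kappa}. \tag{12}$$

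Let $l^*$ be the first level at which the runs draw different actions, with $l^*=L+1$ if there is none. Label clusters by their slots. A curve whose labels differ either stops at level $l^*$ or above in some run, or stops below $l^*$ in both.

*Curves that stop at level $l^*$ or above.* By (16),

$$\mathbb P(l^*=l)\le u_l:=\sum_{h\text{ of level }l-1}\min\{p(h),p'(h)\}\,|\pi_h-\pi_h'|_1 .$$

The Cauchy–Schwarz inequality and (11) give $\sum_l\tau_lu_l^2\le16\delta^2/\epsilon$.

The event $\{l^*=l\}$ is determined by the action clocks of levels $0,\dots,l$. The remainder of each run depends on those clocks only through its own history. So (10) applies to each run conditionally on this event. The expected fraction of curves in this case is therefore at most

$$2\sum_l2^{-l}u_l\le2\Big(\frac{16\delta^2}{\epsilon}\sum_l\frac{4^{-l}}{\tau_l}\Big)^{1/2}\le\frac{2\sqrt{2048\,kb\log k}\;\delta}{\epsilon\sqrt\kappa}.$$

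*Curves that stop below $l^*$ in both runs.* Let $l$ be the higher of the two stopping levels of such a curve $i$. The runs share a history $h$ of level $l$. In both runs the curve passes all levels above $l$, and its two decisions at level $l$ differ.

Let $n(h)$ be the number of open slots in the last action of $h$. The clocks for the decision at level $l$ are independent of all other clocks. By (8) and (16), the event just described has probability at most

$$\min\{r_i(h),r_i'(h)\}\cdot2\sqrt{n(h)}\;|y_i(h)-y_i'(h)|_2 ,$$

where the factor $2$ accounts for the option of passing. Condition 1 gives $\sum_hr_i(h)n(h)\le\sum_hp(h)n(h)\le k$. By Cauchy–Schwarz and (12), the expected fraction of curves in this case is at most $16\sqrt k\,\delta/(\epsilon\sqrt\kappa)$.

Now use $b\le5/\epsilon$ and $\kappa\ge W^*(X)/e$. In units of $\sqrt{k\log k}\,\epsilon^{-3/2}\rho$, the two cases contribute at most $334$ and $32$. By (6), the event $\kappa\ne\kappa'$ contributes at most $4$. $\blacksquare$

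### 4.6 Confidence Bound for $\eta$

Let $X$ be the true curves and $\widehat X$ their estimates. Draw the seed independently of the data, and let $\eta=\eta(T(X),T(\widehat X))$.

**Theorem 3** *(a) Suppose that $W^*(X)>0$ and let $\bar\rho^{\,2}=\mathbb E\|\widehat X-X\|^2/W^*(X)$. Then*

$$\mathbb E\,\eta\le2\overline\Lambda\bar\rho,\qquad\frac{\mathbb E\,W(X,T(\widehat X))}{W^*(X)}\le\big\{\sqrt{1+\epsilon}\,(1+\bar\rho)+\bar\rho\big\}^2 .$$

*(b) Suppose that a statistic $\widehat r$ satisfies $\mathbb P(\|\widehat X-X\|\le\widehat r)\ge1-\alpha$. For $\alpha'>0$, let*

$$\overline\eta=\frac{2\overline\Lambda\,\widehat r}{\alpha'\sqrt{W^*(\widehat X)}},$$

*with $\overline\eta=1$ if the denominator vanishes. Then $\mathbb P(\eta\in[0,\overline\eta])\ge1-\alpha-\alpha'$.*

**Proof.** The first bound in (a) follows from (2), Theorem 2 and Jensen's inequality. The second follows from accuracy at $\widehat X$, the Lipschitz property of $\sqrt W$ and $\sqrt{W^*}$, and Minkowski's inequality. For (b), condition on the data, apply Theorem 2 to the pair $(\widehat X,X)$, and use (2) and Markov's inequality. $\blacksquare$

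For example, suppose that balls of radii $s_i$ about the $\widehat\theta_i$ cover all the $\theta_i$ with probability $1-\alpha$. For the shapes of nonconstant curves we may take $\widehat r^{\,2}=\frac4N\sum_i\min(1,s_i^2/|\widehat\theta_i|^2)$.

If $a=\bar\rho\sqrt{k\log k}$ lies in $(0,1]$, the choice $\epsilon=a^{2/5}$ makes both $\mathbb E\,\eta$ and the relative excess cost on the true curves $O(a^{2/5})$. This is uniform over all configurations, including those with tied optima.

## 5 Example: Curves Built from a Code

We now prove the lower bound in (1). In the example, a small change to one curve forces a fixed fraction of all the curves to change cluster.

**Theorem 4** *There are absolute constants $c,C>0$ with the following property. If $\min(k,1/\epsilon)\ge C$, then for every $\epsilon$-accurate rule $T$ there are $X$ and $X'$, differing in one curve, such that*

$$\rho(X,X')\le\frac{C\epsilon}{\sqrt{k\min(k,1/\epsilon)}}\qquad\text{and}\qquad\mathbb E\,d\big(T(X),T(X')\big)\ge c .$$

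**Proof.** Let $D=\lfloor c_0\min(k,1/\epsilon)\rfloor$, where the small absolute constant $c_0$ is fixed in Step 3. Let $n$ be a multiple of $100$ with $kD/100\le n\le kD/50$. For large $C$, such an $n$ exists and is large enough for the expander code of the Appendix. Let $B$ be the check matrix of that code and $\nu$ its constant. For binary vectors, $|\cdot|$ denotes Hamming weight and $\oplus$ denotes addition modulo 2.

*Step 1. A quadratic function of bits.* Form a bipartite graph with a left node for each column of $B$, a right node for each row, and an edge for each entry equal to one. Give each right node $400$ auxiliary edges, each leading to a new left node. There are $5n$ left nodes and $12n$ edges, and all degrees are at most $\Delta=1200$.

Put a bit $s_e$ on each edge. For each column $i$, designate one of its edges and call that bit $w_i(s)$. Define

$$V(s)=\sum_{B_{ji}=1}\big(s_{ij}-w_i(s)\big)^2+\sum_j\Big(\sum_{i:B_{ji}=1}s_{ij}-2\sum_{e\text{ auxiliary at }j}s_e\Big)^2 .$$

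Each parity check violated by $w(s)$ contributes at least one to $V$, so $|Bw(s)|\le V(s)$. Every $w$ with $Bw=0$ equals $w(s)$ for some $s$ with $V(s)=0$.

For $g\in\{0,1\}^n$, let

$$E_g(s)=V(s)/\nu+|w(s)\oplus g| .$$

The rank of $B$ is at most $n/100$, so $g$ is within distance $n/100$ of a solution of $Bw=0$. Hence $\min_sE_g(s)\le n/100$.

*Step 2. A graph with $k$ hubs.* Take $\lfloor k/2\rfloor$ left hubs and $\lceil k/2\rceil$ right hubs. Assign the nodes one at a time to hubs on their own side. When placing a node, avoid

- hubs that already hold $D$ nodes;
- hubs that hold a node sharing a neighbor with it;
- hubs already joined by an edge to the hub of one of its placed neighbors.

This excludes at most $k/10+2\Delta^2D$ hubs, so a choice exists if $D\le k/(10\Delta^2)$. The last two restrictions ensure that no two edges join the same pair of hubs.

Now attach $\mu=MD$ pendant edges to each hub, where $M\ge\Delta$ is an integer constant. The result is a simple bipartite graph with degrees at most $2\mu$ and with

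$$N=k\mu+12n\le101Mn$$

edges. There will be one curve for each edge.

A bit vector $s$ defines a partition $\mathcal C_s$ of the edges into $k$ stars. Each pendant edge goes to its hub. A bit edge $e$ goes to its right hub if $s_e=1$ and to its left hub otherwise. For $s,s'$ we have

$$N\,d(\mathcal C_s,\mathcal C_{s'})=|s\oplus s'|, \tag{13}$$

because permuting $j$ hub labels spoils $j\mu$ pendant edges and repairs at most $j\Delta D$ bit edges.

A product $s_es_f$ occurs in $E_g$ only if $e$ and $f$ share a node, and hence exactly one hub. The indicator $I_{ef}(s)$ that they lie in the same star is then $s_es_f$ or $(1-s_e)(1-s_f)$. So we can write

$$E_g(s)=\mathrm{const}(g)+\sum_e\alpha_e(g)s_e+\sum_{e<f}J_{ef}I_{ef}(s),$$

where $J$ is symmetric with zero diagonal and does not depend on $g$. For an absolute constant $C_1\ge1$ we have $|\alpha_e|\le C_1$ and $\sum_f|J_{ef}|\le C_1$. Flipping one coordinate of $g$ changes exactly one $\alpha_e$, by $2$.

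*Step 3. The curves.* Fix $M\ge\max(14400\,C_1\Delta,\,1/\nu)$ and put

$$\vartheta=323200\,M^2D\epsilon .$$

Choose $c_0$ so small that $D\le k/(10\Delta^2)$ and $\vartheta\le1/(1800C_1)$.

Take orthonormal vectors $\phi_v$, one for each vertex of the graph. In their orthogonal complement take vectors $\psi_e$, one for each bit edge, with

$$|\psi_e|^2=\vartheta C_1,\qquad\langle\psi_e,\psi_f\rangle=-\vartheta J_{ef}/2\quad(e\ne f).$$

These exist because the prescribed Gram matrix is diagonally dominant. A bit edge with left hub $u$ and right hub $v$ receives the curve

$$x_e=\phi_u+(1+t_e)\phi_v+\psi_e,\qquad t_e=-\frac{\vartheta\,\alpha_e(g)}{2\mu}.$$

A pendant edge $uv$ receives $\phi_u+\phi_v$, and for it we set $t_e=0$ and $\psi_e=0$. Call this set of curves $X_g$.

Write $\mathrm{cost}(\mathcal C)=N\,W(X_g,\mathcal C)$. Then

$$\mathrm{cost}(\mathcal C)=\sum_e|x_e|^2-\sum_{S\in\mathcal C}\Gamma(S),\qquad\Gamma(S)=\frac1{|S|}\Big|\sum_{e\in S}x_e\Big|^2 .$$

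Let $S$ be a star of $\mathcal C_s$. Since the graph is simple,

$$\Gamma(S)=|S|+1+\frac{|\sum_S\psi_e|^2}{|S|}+\begin{cases}2\sum_St_e+(\sum_St_e)^2/|S|&\text{at a right hub,}\\[2pt]\sum_S(2t_e+t_e^2)/|S|&\text{at a left hub.}\end{cases}$$

Suppose that $S$ has $n_S\le\Delta D$ bit edges, so $|S|=\mu+n_S$. The terms $(\sum_St_e)^2/|S|$ and $\sum_S(2t_e+t_e^2)/|S|$ are at most $\frac32C_1\vartheta n_S/\mu^2$ in absolute value. Replacing $|S|$ by $\mu$ in the $\psi$ term changes it by at most $\frac32C_1\Delta\vartheta n_S/(M\mu)$.

Sum over the stars and use the definitions of $t_e$ and $\psi_e$. For some number $K_g$ that does not depend on $s$,

$$\Big|\mathrm{cost}(\mathcal C_s)-K_g-\frac\vartheta\mu E_g(s)\Big|\le\frac{36\,C_1\Delta\vartheta n}{M\mu}\le\frac{\vartheta n}{400\mu}. \tag{14}$$

*Step 4. Other partitions.* We claim that for every partition $\mathcal C$ there is an $s$ with

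$$\mathrm{cost}(\mathcal C)\ge\mathrm{cost}(\mathcal C_s)+\tfrac1{10}N\,d(\mathcal C,\mathcal C_s). \tag{15}$$

First consider the unperturbed curves, with all $t_e$ and $\psi_e$ equal to zero. Their squared distance is $2$ for adjacent edges and $4$ for disjoint edges. A cluster $S$ therefore costs $|S|-1+\xi(S)$, where $\xi(S)$ is $2/|S|$ times the number of disjoint pairs in $S$. Every $\mathcal C_s$ costs $N-k$, while $\mathcal C$ costs at least $N-k+\xi$, with $\xi=\sum_{S\in\mathcal C}\xi(S)$.

For each $S$, choose a vertex that lies on the largest number $a$ of its edges. It may be taken to be a hub. Call the other $o=|S|-a$ edges *outside*. Then $\xi(S)\ge o/3$, as follows.

- If $a=1$, all pairs are disjoint and $\xi(S)=o$.
- If $a\le|S|/3$, each edge meets fewer than $2a$ others, so $\xi(S)\ge|S|/3$.
- Otherwise, note that an outside edge meets at most one of the $a$ edges, since there are no triangles. Hence $\xi(S)\ge2o(a-1)/|S|\ge o/3$.

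Thus there are at most $3\xi$ outside edges. A hub chosen by no cluster has all its $\mu$ pendant edges outside, so there are at most $3\xi/\mu$ such hubs. Match each chosen hub to one cluster that chose it. Since $\mathcal C$ has at most $k$ clusters, at most $3\xi/\mu$ of them remain unmatched, and each of these has at most $2\mu$ edges that are not outside.

Keep every edge that lies in a matched cluster and is not outside. Move each remaining edge to a hub at one of its ends. This produces a partition $\mathcal C_s$ after $z\le3\xi+6\xi=9\xi$ changes of label.

Now restore $t_e$ and $\psi_e$. The $(e,f)$ entry of the Gram matrix changes by $\langle\psi_e,\psi_f\rangle$, plus $t_e+t_f+t_et_f$ if $e$ and $f$ have the same right hub. The absolute row sums of this change are at most $5C_1\vartheta$, so each $\Gamma(S)$ changes by at most $5C_1\vartheta$. At most $4z$ clusters belong to just one of $\mathcal C$ and $\mathcal C_s$. Hence

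$$\mathrm{cost}(\mathcal C)-\mathrm{cost}(\mathcal C_s)\ge\frac z9-20\,C_1\vartheta z\ge\frac z{10},$$

which proves (15). The same bound on the Gram matrix gives $|W^*(X_g)-(1-k/N)|\le5C_1\vartheta$, so $1/2\le W^*(X_g)\le2$.

*Step 5. Decoding.* Say that the rule *succeeds* at $g$ if the cost of $T(X_g)$ exceeds the minimum by at most $\vartheta n/(200\mu)$. The expected excess is at most $2\epsilon N$. By Markov's inequality and the choice of $\vartheta$, the rule fails at any given $g$ with probability at most $1/8$.

Suppose that it succeeds, and let $s$ be given by (15) for $\mathcal C=T(X_g)$. Then (15) and (14) imply

$$N\,d\big(T(X_g),\mathcal C_s\big)\le\frac{\nu n}{20},\qquad E_g(s)\le\frac n{100}+\frac n{200}+\frac{2n}{400}=\frac n{50}.$$

The decoded word $w=w(s)$ therefore satisfies $|w\oplus g|\le n/50$ and $|Bw|\le\nu n/50$.

Consider all words with $|Bw|\le\nu n/50$. By (19), the distance between two of them is either at most $\nu n/25$ or greater than $\nu n$. So being within distance $\nu n/25$ is an equivalence relation on these words.

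Fix the seed and one equivalence class. The set of $g$ at which the rule succeeds and decodes into this class lies in a Hamming ball of radius $3n/50$. It thus has at most $2^{n/2}$ elements.

Let $g$ be uniform, and obtain $g'$ by flipping one uniformly chosen coordinate. By the edge isoperimetric inequality, the probability that both runs succeed and decode into the same class is at most $1/2$. The probability that either run fails is at most $1/4$. With probability at least $1/4$, then, both succeed and their words are more than $\nu n$ apart. In that case (13) and the triangle inequality give

$$d\big(T(X_g),T(X_{g'})\big)\ge\frac{\nu n}{2N}\ge\frac{\nu}{202M}.$$

It follows that some neighboring pair $g,g'$ has expected distance at least $\nu/(808M)$. The sets $X_g$ and $X_{g'}$ differ in one curve, which moves by $\vartheta/\mu=323200\,M\epsilon$. Since $N\ge kD$ and $W^*(X_g)\ge1/2$, we have $\rho(X_g,X_{g'})=O(\epsilon/\sqrt{kD})$. $\blacksquare$

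These curves span a finite-dimensional space, and the construction may be rescaled. They can therefore be taken to be trigonometric polynomials in any given Sobolev ball.

## 6 Example: Allowing Extra Clusters

If we allow more clusters and a constant factor in the cost, Theorem 1 gives a much smaller program and removes the factor $\sqrt k$. Here $W^*$ still denotes the optimum with $k$ clusters.

**Theorem 5** *For $k\ge2$ and $0<\epsilon\le1$ there is a rule, defined from $W^*(X)$ and a convex program in one $N\times N$ matrix, whose expected number of clusters is at most $\max(k,\,1+k\log N)$. It satisfies $\mathbb E\,W(X,T(X))\le(2+\epsilon)W^*(X)$ and, when $W^*(X)>0$,*

$$\mathbb E\,d\big(T(X),T(X')\big)\le\frac{20\sqrt{\log k}}{\epsilon}\,\rho(X,X').$$

**Proof.** Treat the case $W^*(X)=0$, and define $\kappa$ and $\lambda$, as in Section 4. Let $\mathcal P$ consist of the symmetric, positive semidefinite, stochastic matrices $P$ with $P_{ij}\le P_{jj}$ and trace at most $k$. This is a variant of the relaxation of Peng and Wei (2007). Put

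$$Q_P(Z)=\frac1N\sum_{i,j}P_{ij}|z_i-z_j|^2,\qquad R(P)=\frac{\epsilon\kappa}{4N\log k}\sum_{i,j}P_{ij}\log(NP_{ij}).$$

Then $A_P=2(I-P)$ lies between $0$ and $2I$. Let $P$ minimize $F_X+R$. Using one family of clocks $\zeta_1,\dots,\zeta_N$, give curve $i$ the label $j$ that minimizes $\zeta_j/P_{ij}$.

The expected cost is at most $Q_P(X)$. The matrix $P^\circ=\Pi_{\mathcal C^*}$ has $Q_{P^\circ}(X)=2W^*(X)$ and $R(P^\circ)\le\epsilon\kappa/4$. So (4) gives the cost bound.

When $\kappa=\kappa'$, (5) and (17) show that the average $\ell_1$ distance between corresponding rows of $P$ and $P'$ is at most $8\sqrt{\log k}\,\|X-X'\|/(\epsilon\sqrt\kappa)$. Together with (16) and (6), this gives the bound on $d$.

Finally, $\min_j\zeta_j/P_{ij}$ is standard exponential, so on average one curve has this minimum above $\log N$. Every label used by another curve satisfies $\zeta_j\le P_{jj}\log N$. The expected number of such labels is at most $k\log N$. $\blacksquare$

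## 7 Discussion

A misclustering bound needs no regularity conditions once the clustering map may be randomized and slightly suboptimal. Near-optimal cost and vanishing misclustering can be achieved together whenever the relative estimation error is $o(1/\sqrt{k\log k})$. For small fixed $\epsilon$ and large $k$, a worst-case error of order $1/\sqrt k$ already makes every $\epsilon$-accurate rule relabel a fixed fraction of the curves in expectation.

The confidence bound compares CARS on the estimates with CARS on the true curves. By Section 3.3, no bound proportional to the error holds for exact $k$-means.

Our results describe what is attainable, without regard to computation. The constants are large and the program in Section 4 has exponential size. Some computational cost is to be expected, since approximating $k$-means within a small constant factor is NP-hard (Awasthi et al., 2015).

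Three gaps remain. The two sides of (1) differ by $\sqrt{\log k}$ when $k\ge1/\epsilon$. For fixed large $k$, we have only placed the exponent of $1/\epsilon$ between $1$ and $3/2$. Theorem 4 concerns $d$, so the pairwise rate $\eta$ may admit a smaller constant when $k$ is large.

## Appendix

### Exponential clocks

Let $\zeta_a$ be independent standard exponential variables indexed by a finite set. For a probability vector $\pi$, the minimizer of $\zeta_a/\pi(a)$ has law $\pi$. Suppose that $\pi$ and $\pi'$ use the same clocks. If both give $a$ positive mass, both select it with probability

$$\Big(\sum_{a'}\max\Big\{\frac{\pi(a')}{\pi(a)},\frac{\pi'(a')}{\pi'(a)}\Big\}\Big)^{-1}\ge\frac{\min\{\pi(a),\pi'(a)\}}{1+t},\qquad t=\tfrac12|\pi-\pi'|_1 .$$

Summing over $a$, the draws agree with probability at least $(1-t)/(1+t)$. Hence

$$\mathbb P(\text{the draws differ})\le|\pi-\pi'|_1 . \tag{16}$$

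### Convexity of the penalty

Each term of (7) has the form $p\,\varphi(q/p)$, where $p$ and $q$ are linear in the plan and $\varphi$ is convex and continuous on a compact set. Such a term is convex and continuous, with value $0$ at $p=0$.

With $\pi=q/p$ and $\bar\pi=(p\pi+p'\pi')/(p+p')$, its contribution to $G$ is $p\varphi(\pi)+p'\varphi(\pi')-(p+p')\varphi(\bar\pi)$. For $\varphi=\mathrm{KL}(\cdot\,\|\,\gamma)$, Pinsker's inequality shows that this is

$$p\,\mathrm{KL}(\pi\|\bar\pi)+p'\,\mathrm{KL}(\pi'\|\bar\pi)\ge\frac{pp'}{2(p+p')}|\pi-\pi'|_1^2\ge\frac{\min(p,p')}4|\pi-\pi'|_1^2 . \tag{17}$$

For $\varphi=|\cdot|_2^2$, it is

$$\frac{pp'}{p+p'}|\pi-\pi'|_2^2\ge\frac{\min(p,p')}2|\pi-\pi'|_2^2 . \tag{18}$$

### Expander codes

There is a constant $\nu\in(0,1)$ with the following property (Sipser and Spielman, 1996; Richardson and Urbanke, 2008, Chapter 8). For every sufficiently large multiple $n$ of $100$, there is a bipartite graph with $n$ left nodes of degree $8$ and $n/100$ right nodes of degree $800$, in which every set $S$ of at most $\nu n$ left nodes has at least $6|S|$ neighbors.

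At least $4|S|$ of these neighbors are joined to $S$ exactly once. So the $(n/100)\times n$ incidence matrix $B$ satisfies, with arithmetic modulo 2,

$$|Bw|\ge|w|\quad\text{whenever }|w|\le\nu n . \tag{19}$$

### Edge isoperimetry

A set $A\subset\{0,1\}^n$ contains at most $\frac12|A|\log_2|A|$ edges of the cube (Harper, 1964). Thus, if $g$ is uniform on $A$ and $|A|\le2^{n/2}$, a uniformly chosen neighbor of $g$ lies in $A$ with probability at most $1/2$.
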